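# Almost-Sure Context-Triggered LTL Control of Polyhedral Linear Systems Is Equivalent to First-Order Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a discrete-time linear system with additive random disturbances can be controlled so that a linear temporal logic (LTL) specification holds with probability one, while an environment that observes the state switches the logical context. For rational polyhedral data and disturbances uniform on a box, we prove that this decision problem is many-one equivalent to truth in first-order arithmetic. Hardness holds for one fixed system: two planar single-integrator robots, fixed predicates on their joint position, and one context bit. Without contexts, the problem lies in the fourth level of the arithmetical hierarchy. The upper bounds follow from a necessary and sufficient certificate condition, valid for bounded state sets, compact input sets and disturbances with a density. It consists of an invariant set and one drift inequality whose weights are quantified alternately. Every solvable instance is solved by a one-step predictive controller that selects its certificate using finitely many unbounded counters.

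## 1. Introduction

Synthesis from temporal logic has a complete theory on finite graphs, including graphs with random transitions. Much work in control seeks to extend this theory to continuous dynamics. Context-triggered control [1, 2] does so in two layers: a finite game handles the changing logical context, and certified feedback laws carry out its decisions. Bahari Kordabad, Nayak, Soudjani and Schmuck [1] pose the almost-sure version of this problem for stochastic linear systems and give sufficient conditions based on robust model predictive control (MPC). This leaves two questions. What would a necessary and sufficient condition look like? Can any method with checkable certificates be complete?

The robot of [1] already contains the difficulty. It obeys $x_{k+1}=x_k+u_k+w_k$ with bounded $u_k$ and $w_k$. If it covers almost the largest possible distance in one step, the disturbance must have been almost extremal, and the fine digits of its position survive the step. A specification can detect such steps, so two robots can occasionally complete a verified computation. These computations are rare, but an almost-sure specification can demand infinitely many of them. Their outputs can also determine the probabilities of later events. By choosing which output is used, the environment turns the convergence or divergence of sums of these probabilities into nested quantifiers.

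We show that this mechanism expresses every sentence of arithmetic. We then show that it accounts for the whole difficulty, by characterizing solvability through drift certificates with a matching quantifier structure.

**Related Work.** For stochastic linear systems and GR(1) specifications, the refinement procedure of [3] is complete whenever it terminates. For parity specifications, [4] under-approximates the almost-sure domain and notes that the policies needed to attain it have not been characterized. Reasoning from the disturbance support alone is sound but incomplete [5]. Streett supermartingales give sufficient conditions for verification and control [6], and complete supermartingale rules are known for countable Markov chains [7].

Undecidability is known for deterministic piecewise-affine systems [8] and for linear systems with nonconvex input sets [9]. Continuous-time hybrid systems climb the arithmetical hierarchy through Zeno behavior and increasing dimension [10]. Noise, in contrast, can make long-run behavior computable [11]. Our lower bound holds in discrete time, in a fixed dimension, and with noise in every coordinate.

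Several ingredients are borrowed. Strategies that reduce a risk each time a counter advances come from concurrent games [12] and also occur in countable decision processes [13]. Nested discounting of parity objectives is from [14]. Detecting one-sided errors with a checksum is a technique from lossy counter machines [15].

**Contributions.** Throughout, the environment may react to the state and policies may use arbitrary memory.

▷ For one fixed four-dimensional system, we translate each arithmetic sentence into an LTL formula. The formula can be enforced with probability one if the sentence is true, and only with probability zero otherwise (Theorem 3).

▷ For bounded state sets, compact inputs and noise with a density, we give a necessary and sufficient certificate condition for every LTL specification, together with a controller (Theorem 10).

▷ For polyhedral instances, we deduce equivalence with arithmetic, locate each parity index within two levels of the hierarchy, and show that the problem without contexts is in $\Sigma^0_4$ (Theorem 13).

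**Outline.** Section 2 states the problem. Section 3 proves the lower bound, Section 4 develops the certificates, and Section 5 derives the upper bounds. Section 6 concludes.

## 2. Preliminaries

Let $\mathbb N=\{0,1,\dots\}$ and $\mathbb N_+=\mathbb N\setminus\{0\}$. We consider
$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k\in U, \tag{1}
$$
with i.i.d. disturbances $w_k$, state constraint $X\subset\mathbb R^{n_x}$, and initial state $x_0\in X$.

We use two standard facts about a filtration $(\mathcal F_k)$.

- **Conditional Borel–Cantelli lemma** [16, §12.15]. Let $E_k\in\mathcal F_k$. Almost surely, infinitely many $E_k$ occur if and only if $\sum_k\mathbb P(E_{k+1}\mid\mathcal F_k)=\infty$.
- **Robbins–Siegmund theorem** [17]. Let $Y_k,a_k,b_k\ge0$ be adapted, with $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k+a_k-b_k$. Almost surely on $\{\sum a_k<\infty\}$, the sequence $Y_k$ converges and $\sum b_k<\infty$.

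A $\Sigma^0_m$ formula consists of $m$ alternating quantifiers over $\mathbb N$, starting with $\exists$, followed by a decidable predicate. A $\Pi^0_m$ formula starts with $\forall$. A set is *arithmetical* if some such formula defines it. *True arithmetic*, the set of true first-order sentences about $(\mathbb N,+,\cdot)$, is not arithmetical [18].

### 2.1 Temporal Logic Specifications

Let $\mathtt{AP}_S$ and $\mathtt{AP}_O$ be finite sets of state and observation propositions, and let $L:X\to2^{\mathtt{AP}_S}$ be a labelling. A *context* is a subset $c\subseteq\mathtt{AP}_O$. States $x_k$ and contexts $c_k$ produce the trace $l_k=L(x_k)\cup c_k$.

A parity automaton has a finite state set $Q$, an initial state $q_{-1}$, nonempty successor sets $\Delta(q,l)\subseteq Q$, and priorities $\Omega:Q\to\mathbb N$. A run $q_k\in\Delta(q_{k-1},l_k)$ is accepting if the least priority occurring infinitely often is even. Every LTL formula can be effectively translated into a deterministic parity automaton [19]. GR(1) formulas need only the priorities $\{0,1,2\}$ [3].

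### 2.2 Problem Formulation

At time $k$, the *environment* selects $c_k$ after observing $x_k$. The *policy* then selects $u_k$. Both are Borel, may depend on the entire past, and may randomize. We write $\mathcal F_k$ for the history after these choices and before $w_k$ is drawn. A trajectory *succeeds* if it stays in $X$ and its trace satisfies the specification.

**Problem 1.** Given (1), $X$, $x_0$, $L$ and an LTL formula $\phi$ over $\mathtt{AP}_S\cup\mathtt{AP}_O$, decide whether some policy succeeds with probability one against every environment. If so, $\phi$ is called *realizable*.

This is the game form of Problem 1 in [1]. The formal statement there quantifies over context sequences fixed in advance, whereas its running example and game reduction let the context react to the robot. We adopt the reactive reading.

**Assumption 2.** The set $X$ is bounded and Borel, $U$ is nonempty and compact, $L$ is Borel, and $w_k$ has a Lebesgue density $f$.

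An instance is *polyhedral* if $A,B,x_0$ are rational, $X$ and $U$ are rational polytopes, each state proposition is a Boolean combination of rational half-spaces, and $w_k$ is uniform on a full-dimensional rational box. Such instances satisfy Assumption 2.

## 3. Arithmetic Sentences to LTL Specifications

We fix the system
$$
x_{k+1}=x_k+u_k+w_k,\qquad X=[-150,150]^4,\qquad U=[-15,15]^4, \tag{2}
$$
with $x_0=0$ and $w_k$ uniform on $[-3,3]^4$. Up to translation and a scale factor of $100$, these are two copies of the robot in [1], with uniform noise. There is one observation proposition $\mathcal M$.

Write $x=p+\xi$, with *cell* $p\in3\mathbb Z^4$ and *offset* $\xi\in[-3/2,3/2)^4$. The labelling reveals $p$ and the truth value of every inequality $a^\top\xi\le b$ whose coefficients $a_i,b$ are integers of absolute value at most $10$. This is a fixed finite polyhedral labelling.

**Theorem 3 (Encoding of Arithmetic).** *From a $\Pi^0_{2r}$ sentence $\psi$, $r\ge1$, one can compute an LTL formula $\phi$ and an equivalent deterministic parity automaton with priorities in $\{1,\dots,2r+1\}$ such that, for system (2):*

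1. *if $\psi$ is true, then $\phi$ is realizable;*
2. *if $\psi$ is false, there is an environment against which every policy succeeds with probability zero.*

We first put $\psi$ into a normal form due to Kreisel, Shoenfield and Wang. The quantifier $\exists^\infty$ means "there are infinitely many".

**Lemma 4 ([20]).** *From $\psi$ one can compute a decision procedure for a set $R\subseteq\mathbb N^r$ such that $\psi$ is equivalent to*
$$
\exists^\infty n_1\cdots\exists^\infty n_r:\ (n_1,\dots,n_r)\in R. \tag{3}
$$

*Proof.* A formula $\exists y\,P(y)$ with $P\in\Pi^0_m$ can be effectively rewritten in the same form with at most one witness. For $m=0$, use the least witness. For $m>0$, use the least witness $y$ together with the unique witnesses of $\neg P(y')$, $y'<y$, supplied by induction.

After this rewriting, $\forall x\exists y\,P(x,y)$ holds exactly when there are infinitely many finite sequences $(y_0,\dots,y_{l-1})$ with $P(x,y_x)$ for all $x<l$. This replaces the first two quantifiers by $\exists^\infty$ and leaves a $\Pi^0_{2r-2}$ formula. Repeat. ∎

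We use two-counter machines whose instructions increment a counter, decrement a nonzero counter, test a counter for zero, or test $\mathcal M$ for a specified value. By Minsky's simulation of register machines through prime exponents [21], we can construct a nondeterministic machine $P_R$ that starts from counters $(0,0)$ and behaves as follows.

1. It guesses $n\in\mathbb N^r$ and proceeds only if $n\in R$.
2. It reads $r$ values of $\mathcal M$, which encode a *level* $j\in\{1,\dots,r\}$.
3. It reaches a terminal state $\mathrm{halt}_j$ with counters $(2^{n_j},0)$.

Put $\tau(m)=2^{-2^m}$.

### 3.1 Computing with Noisy Positions

A step is a *stride* in coordinate $i$ and direction $\sigma\in\{-1,1\}$ if $p_i$ changes by $18\sigma$. During a stride, $\sigma\xi_i$ decreases by the *loss*
$$
18-\sigma(u_i+w_i)\ \ge\ 3-\sigma w_i. \tag{4}
$$
The right-hand side is uniform on $[0,6]$. Equality holds under *full input* $u_i=15\sigma$.

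We keep three *registers* in three distinct coordinates and call the remaining coordinate *free*. When a register is placed in coordinate $i$, it receives direction $\sigma=-1$ if $p_i>0$, and $\sigma=1$ otherwise. It keeps this direction until it is moved. Its *content* is $\sigma\xi_i$.

Denote the contents by $\rho_1,\rho_2,\rho_3$. Counter values $(m_1,m_2)$ are ideally represented by
$$
(\rho_1,\rho_2,\rho_3)=(2^{-m_1},\,2^{-m_2},\,-2^{-m_1-m_2}).
$$
Choose a multiple $N$ of $12$ large enough to give each instruction of $P_R$ a distinct name of $N-1$ bits.

**Definition 5.** A *transcript of level $j$* is a finite segment of a trace with the following properties.

- **(Start)** It begins in the cell $p^\circ=(0,0,108,0)$. Registers $1,2,3$ are placed in coordinates $1,2,3$, and $\rho_1\le1$, $\rho_2\le1$, $\rho_3\le-1$.
- **(Step)** In each step, the occupied coordinates stride in their directions. The cell of the free coordinate changes by $-3$, $0$ or $3$, which is read as the symbol $0$, $\#$ or $1$. One register, taken in the cyclic order $1,2,3$, is then placed in the free coordinate. Its new content is at most $\mu$ times the content in the coordinate it vacates, with $\mu$ specified next.
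- **(Block)** The steps form blocks of length $N$. Each block spells $\#$ followed by the name of an instruction. These instructions form a path from the initial state of $P_R$ to $\mathrm{halt}_j$. If a block increments counter $i$, then $\mu=1/2$ for the first move of register $i$ and the first move of register $3$ in that block. For a decrement, these two moves have $\mu=2$. All other moves have $\mu=1$.
- **(Guard)** At the beginning of a block, a zero test of counter $i$ requires $\rho_i>3/4$, and a decrement requires $\rho_i\le3/4$. A test of $\mathcal M$ requires the specified value.
- **(Checksum)** At the end, $\rho_2>0.9$ and $\rho_1+0.9\rho_3>0$.

All these conditions can be read from the labels.

Each register makes at most three strides from the place where it received its direction. Consequently, $\|p\|_\infty\le57$ from the third step onward. The cell $p^\circ$ is not revisited during a transcript, nor in the two steps after it. Distinct transcripts of a trajectory, each extended by two steps, are therefore disjoint.

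**Lemma 6 (Transcripts Are Correct).** *The instructions of a transcript of level $j$ form a valid run of $P_R$. If that run guesses $n$ and $t=\tau(n_j)$, the final contents satisfy*
$$
0.8\,t<\rho_1\le t,\qquad t\le-\rho_3<1.25\,t. \tag{5}
$$

*Proof.* Let $t_i$ be the product of the multipliers applied so far to register $i$. At block boundaries, $t_3=t_1t_2$. By (4) and (Step), each ratio $\rho_i/t_i$ is nonincreasing. Hence $\rho_3\le-t_3<0$ throughout. By (Checksum), $\rho_1$ and $\rho_2$ are positive at the end, and therefore throughout.

The three quantities
$$
\rho_1/t_1,\qquad \rho_2/t_2,\qquad t_3/|\rho_3|
$$
thus lie in $(0,1]$ and are nonincreasing. Their final product is $\rho_1\rho_2/|\rho_3|>0.81$. Each of them therefore exceeds $0.81$ at all times.

It follows by induction over the blocks that $t_i=2^{-m_i}$, where $m_i$ is the value of counter $i$, and that every instruction is enabled. Indeed, $\rho_i>0.81$ if $m_i=0$ and $\rho_i\le1/2$ otherwise, so (Guard) tests the counter correctly. At the end, $t_1=t_3=t$, which gives (5). ∎

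**Lemma 7 (Transcripts Can Be Produced).** *For every $n\in R$ there is a control routine with the following properties, against every environment. Started in $[-130,130]^4$, it stays in that set and terminates almost surely. With probability at least some $\pi_n>0$, it terminates by completing a transcript. Every transcript it produces guesses $n$.*

*Proof.* Fix the choices of $P_R$ that guess $n$. There are finitely many continuations, one for each sequence of context bits, so the corresponding transcripts have at most $T$ steps for some $T$. Let $e>0$ be small.

The routine first steers toward the point of cell $p^\circ$ with contents $(1,1,-1)$ and $\xi_4=0$. Its input is the difference between this point and the state, clipped coordinatewise to $[-6,6]$. Such inputs never produce a stride. Each coordinate approaches its target by at least $3$ per step until the clipping becomes inactive, and the clipping then remains inactive. Almost surely, the state eventually lies in cell $p^\circ$ with all three contents at most $e$ below their ideal values and none above.

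The routine then follows the planned run. It applies full input in the occupied coordinates. In the free coordinate, it centers the next state at the ideal position in the cell spelling the required symbol. This needs an input of magnitude at most $6$.

Call a step *lucky* if all three losses are at most $e$ and the free coordinate lands in the required cell, with content at most $e$ below its permitted maximum and not above it. In a lucky step, the largest deviation from the ideal contents at most doubles and then grows by at most $3e$. For sufficiently small $e$, a run of lucky steps therefore satisfies Definition 5. By independence of the noise coordinates, each of its steps is lucky with conditional probability $(e/6)^4$. We may take $\pi_n=(e/6)^{4T}$.

The routine terminates at the end of the run or at the first unlucky step. If no transcript has then been completed, it first applies one zero input, which rules out completing the current segment later. Any transcript it produces thus follows the plan except possibly in its last step, and so guesses $n$. The bounds on the cells give the stated bound on the state. ∎

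### 3.2 From Computations to Quantifiers

We define three kinds of events.

- A *challenge* of level $j$ occurs at time $k$ if a transcript of level $j$ ends at $k$.
- A *response* of level $j$ occurs at time $k+1$ if, after this challenge, the coordinates of registers $1$ and $3$ stride once more and their contents satisfy $4\rho_1+\rho_3\ge0$.
- A *fault* occurs at time $k+2$ if, after this response, $\sigma(x_{k+2,i}-p_{k+1,i})<12$. Here $i$ and $\sigma$ are the coordinate and direction of register $3$.

The specification is
$$
\phi=\Diamond\Box\neg\mathrm{fault}\ \wedge\ \bigvee_{j=1}^r\Big(\Box\Diamond\,\mathrm{response}_j\wedge\bigwedge_{i<j}\Diamond\Box\neg\,\mathrm{challenge}_i\Big). \tag{6}
$$

This property can be written in LTL over the fixed propositions. Since $12$ divides $N$, the position within a block determines where the registers are. Their directions are determined by the last four cells. Every condition in Definition 5 therefore concerns a window of bounded length, or the beginning or end of the segment. The three events, and hence (6), are first-order definable over the positions of the trace. By Kamp's theorem, every first-order property of infinite words can be effectively translated into LTL [22].

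The events are also regular properties of the trace read so far. A deterministic automaton can thus assign priority $1$ to a fault, $2j$ to a response of level $j$, $2j+1$ to a challenge of level $j$, and $2r+1$ otherwise, taking the least applicable value. Its parity condition is (6).

**Lemma 8 (Response and Fault Probabilities).** *Consider a challenge of level $j$ whose transcript guesses $n$, and let $t=\tau(n_j)$. The following bounds hold conditionally on the history.*

1. *Under any inputs, a response has probability at most $t/6$. After a response, a fault has probability at least $t/6$.*
2. *Under full inputs, a response has probability at least $(t/24)^2$. After a response, a fault has probability at most $t$.*

*Proof.* A response requires $\rho_1$ to remain positive. By (4) and (5), this has probability at most $t/6$.

Under full inputs, both losses are at most $t/4$ with probability $(t/24)^2$. The new contents then satisfy $\rho_1\ge0.55t$ and $|\rho_3|\le1.5t\le3/4$. Both coordinates lie in the required cells, and a response occurs.

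After any response, $t\le|\rho_3|\le4t\le2$. A fault occurs exactly when
$$
\sigma w_i<12-\sigma u_i+|\rho_3|.
$$
This has probability at least $|\rho_3|/6$, with equality under full input. ∎

*Proof of Theorem 3.* Call $(n_1,\dots,n_j)$ *good* if $\exists^\infty n_{j+1}\cdots\exists^\infty n_r:\ n\in R$. The good tuples of length $r$ are the elements of $R$. A shorter tuple is good exactly when it has infinitely many good extensions by one entry. By (3), the empty tuple is good exactly when $\psi$ is true.

1) Suppose $\psi$ is true. The policy maintains a tuple $n$ all of whose prefixes are good, and repeatedly runs the routine of Lemma 7. After a challenge, it applies the full inputs of Lemma 8. After a response of level $j$, it replaces $n_j,\dots,n_r$ by strictly larger values such that all prefixes remain good. The state stays in $[-130,130]^4\subset X$.

At each level, each value is used in at most one response. The conditional fault probabilities therefore sum to at most $r\sum_m\tau(m)<\infty$, and almost surely there are finitely many faults.

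Almost surely there are infinitely many challenges. Otherwise $n$ would eventually be constant, and each of infinitely many runs of the routine would produce a challenge with probability at least $\pi_n$.

Let $j$ be the least level challenged infinitely often. If level $j$ has only finitely many responses, then $n_j$ is eventually constant. Its challenges are then answered with conditional probability bounded away from zero. By the conditional Borel–Cantelli lemma, this case has probability zero. Thus (6) holds almost surely.

2) Suppose $\psi$ is false. For $n\in R$, let $j^*(n)\ge1$ be the length of its shortest good prefix. The environment follows the symbols spelled since the last visit to $p^\circ$. When they describe a valid partial run that has guessed $n\in R$, it supplies the bits of a level chosen as follows. Let $h_j$ be the number of earlier challenges of level $j$.

- If some $j<j^*(n)$ has $n_j>h_j$, it chooses the least such $j$. A resulting challenge is called *large*.
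- Otherwise it chooses $j^*(n)$. A resulting challenge is called *small*.

By Lemma 6, every challenge is of one of these two kinds.

Fix any policy. A large challenge of level $j$ is answered with probability at most $\tau(h_j)$, and $h_j$ then increases. These probabilities sum to at most $r\sum_m\tau(m)$. Almost surely, only finitely many large challenges are answered.

If there are finitely many challenges, (6) fails. Otherwise, let $j$ be the least level challenged infinitely often. Only the $j$th disjunct of (6) can hold.

The counts $h_1,\dots,h_{j-1}$ remain bounded. Hence only finitely many prefixes $(n_1,\dots,n_{j-1})$ occur in small challenges of level $j$. None of these prefixes is good, so each has finitely many good extensions. The values $n_j$ in these challenges are therefore bounded along the trajectory.

If infinitely many of them are answered, Lemma 8 makes the sum of the conditional fault probabilities diverge, and almost surely infinitely many faults occur. If only finitely many are answered, the $j$th disjunct fails. In both cases, (6) fails almost surely. ∎

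## 4. Realizing LTL Specifications via Certificates

We return to system (1) under Assumption 2. Fix a parity automaton with priorities in $\{0,\dots,2r+2\}$, $r\ge0$. We allow it to be nondeterministic. In that case the policy selects $q_k$ together with $u_k$, and must make the selected run accepting. For a deterministic automaton, this is Problem 1.

### 4.1 Certificate-Based Characterization

Certificates are evaluated at the nominal successor $z_k=(Ax_k+Bu_k,q_k)$. Let $Z=Y\times Q$, where $Y$ is a compact rational box containing $AX+BU$. The priority of $(y,q)$ is $\Omega(q)$. The choices available to the policy form the compact set
$$
\Gamma(x,q,c)=(Ax+BU)\times\Delta\big(q,L(x)\cup c\big).
$$
For a closed set $K\subseteq Z$, define
$$
D(K)=\{(x,q)\in X\times Q:\ \Gamma(x,q,c)\cap K\neq\emptyset\text{ for every context }c\}.
$$
For a continuous function $v:Z\to[0,1]$, define
$$
\hat v_K(x,q)=\max_c\ \min_{z\in\Gamma(x,q,c)\cap K}v(z),\qquad
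(\Phi_Kv)(y,q)=\mathbb E\,\hat v_K(y+w,q). \tag{7}
$$
We set $\min\emptyset=1$, and $\hat v_K=1$ for $x\notin X$. Thus $\hat v_K=1$ outside $D(K)$, and $\Phi_K0$ is the probability of landing outside $D(K)$.

The inner minimization in (7) is a one-step MPC problem with terminal set $K$ and terminal cost $v$. Its value is Borel, and it has a Borel minimizer where it is feasible [23, Prop. 7.33].

The operator $\Phi_K$ is monotone and nonexpansive in the supremum norm. Let $\mathcal V$ consist of the functions $v:Z\to[0,1]$ satisfying
$$
|v(y,q)-v(y',q)|\le\|f(\cdot-y)-f(\cdot-y')\|_{L^1}.
$$
Every $\Phi_Kv$ belongs to $\mathcal V$. Translation is continuous in $L^1$, so $\mathcal V$ is compact by the Arzelà–Ascoli theorem.

**Definition 9.** Let $\lambda=(\lambda_1,\dots,\lambda_{2r+1})\in(0,1)^{2r+1}$, and put $\lambda_0=1$ and $\lambda_{2r+2}=0$. Let $d_\lambda(z)=(-1)^i\lambda_i$, where $i$ is the priority of $z$. A *$\lambda$-certificate* consists of a closed set $K\subseteq Z$ and a continuous function $v:Z\to[0,1]$ such that
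$$
\begin{aligned}
&\textbf{(Initial)} && (x_0,q_{-1})\in D(K),\\
&\textbf{(Invariance)} && \Phi_K0=0\quad\text{on }K,\\
&\textbf{(Drift)} && \Phi_Kv-v\le d_\lambda\quad\text{on }K.
\end{aligned}
$$

A certificate must decrease in expectation at odd priorities, and may increase by a prescribed amount at even ones. In the rest of this section, quantified weights range over $(0,1)$.

**Theorem 10 (LTL Certificates).** *Under Assumption 2, the specification is realizable if and only if*
$$
\exists\lambda_1\,\forall\lambda_2\,\exists\lambda_3\cdots\forall\lambda_{2r}\,\exists\lambda_{2r+1}:\quad\text{a }\lambda\text{-certificate exists}. \tag{8}
$$
*In that case it is realized by applying the minimizer in (7) for a certificate selected by $r$ counters. For $r=0$, which includes GR(1), one certificate suffices and the only memory is the automaton state.*

Both directions of the proof convert an alternating condition into a schedule. For $\alpha\in\mathbb N_+^m$, let $\alpha|j$ be its prefix of length $j$, and define its *$j$-increment* by
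$$
\alpha^{+j}=(\alpha_1,\dots,\alpha_{j-1},\alpha_j+1,1,\dots,1).
$$

**Lemma 11 (Scheduling).** *Let the sets $S(\delta_0,\eta_1,\delta_1,\dots,\eta_m,\delta_m)$ lie in a common compact subset of a normed space. Suppose that*
$$
\exists\delta_0\,\forall\eta_1\,\exists\delta_1\cdots\forall\eta_m\,\exists\delta_m:\quad S(\delta_0,\eta_1,\dots,\delta_m)\ne\emptyset.
$$
*For every $\gamma\in(0,1)$, there are weights $\delta_\beta,\eta_\beta\in(0,1)$ indexed by prefixes, and points*
$$
s_\alpha\in S(\delta_{\alpha|0},\eta_{\alpha|1},\delta_{\alpha|1},\dots,\eta_{\alpha|m},\delta_{\alpha|m}),\qquad\alpha\in\mathbb N_+^m,
$$
*with the following properties.*

1. *Any two points $s_\alpha$ are within distance $2\gamma$.*
2. *Give the $j$-increment at $\alpha$ the cost $\eta_{\alpha|j}+\|s_{\alpha^{+j}}-s_\alpha\|$. Along any sequence of increments, the costs sum to at most $3m\gamma$.*

*Proof.* Write $\Sigma\beta$ for the sum of the entries of $\beta$, and $\beta^-$ for $\beta$ without its last entry. We construct points $s_\beta$ in the compact set for all prefixes, such that for nonempty $\beta$,
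$$
\eta_\beta\le\gamma2^{-\Sigma\beta},\qquad\|s_\beta-s_{\beta^-}\|\le\gamma2^{-\Sigma\beta}. \tag{9}
$$

We use induction on $m$. The case $m=0$ is immediate. For $m>0$, fix a witness $\delta_0$. For each $i\ge1$, set $\eta_1=\gamma2^{-i}$ and apply the induction hypothesis to the remaining quantifiers, with $\gamma2^{-i}$ in place of $\gamma$. This gives a tree with a point $s^{(i)}$ at its root. By compactness, there are $i_1<i_2<\cdots$ and $s_\emptyset$ with $\|s^{(i_n)}-s_\emptyset\|\le\gamma2^{-n}$. Attach tree $i_n$ as the $n$th child of $s_\emptyset$. Since $i_n\ge n$, (9) holds.

Every leaf is within $\gamma$ of the root, which proves the first claim. Increments increase $\alpha$ lexicographically, so each prefix is entered at most once and left at most once. The weight $\eta_\beta$ is charged only when $\beta$ is left. The total cost is therefore at most $3\sum_{\beta\neq\emptyset}\gamma2^{-\Sigma\beta}=3m\gamma$. ∎

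### 4.2 From Certificates to a Controller

*Proof of sufficiency in Theorem 10.* Associate with a certificate $(K,v)$ the point $(\Phi_K0,\Phi_Kv)\in\mathcal V^2$, using the maximum norm. Apply Lemma 11 to the sets of these points, with
$$
m=r,\qquad\delta_j=\lambda_{2j+1},\qquad\eta_j=\lambda_{2j},\qquad\gamma=1/4.
$$
This yields certificates $(K_\alpha,v_\alpha)$ with associated points $s_\alpha$. Abbreviate $\Phi_{K_\alpha}$ by $\Phi_\alpha$.

The policy starts with the index $(1,\dots,1)$. At each time, it minimizes $v_\alpha$ over $\Gamma\cap K_\alpha$ for the current index $\alpha$. If $z_k$ has priority $2j$ with $1\le j\le r$, it *attempts* the increment $\alpha'=\alpha^{+j}$. It adopts $\alpha'$ at time $k+1$ if $(x_{k+1},q_k)\in D(K_{\alpha'})$. In all other cases it keeps $\alpha$. By (Initial) and (Invariance), almost surely the minimization is always feasible and the state stays in $X$.

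Since $\Phi_\alpha0(z_k)=0$, an attempt fails with conditional probability
$$
\Phi_{\alpha'}0(z_k)\le\|s_{\alpha'}-s_\alpha\|\le1/2.
$$
Let $a_k$ be the cost of the increment attempted at time $k$, or zero if there is none. The costs of successful attempts sum to at most $3r\gamma$. Hence $\mathbb E\sum_ka_k\le6r\gamma$.

Let $Y_k$ be the value of the current certificate at $z_k$. Without an attempt,
$$
\mathbb E[Y_{k+1}\mid\mathcal F_k]\le\Phi_\alpha v_\alpha(z_k).
$$
With an attempt, $Y_{k+1}$ is at most the max–min value in (7) for $(K_{\alpha'},v_{\alpha'})$. This remains true if the attempt fails, because that value is then $1$. Therefore
$$
\mathbb E[Y_{k+1}\mid\mathcal F_k]\le\Phi_{\alpha'}v_{\alpha'}(z_k)\le\Phi_\alpha v_\alpha(z_k)+\|s_{\alpha'}-s_\alpha\|.
$$
In both cases, (Drift) gives
$$
\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k+a_k+\mathbf 1[\Omega(q_k)=0]-b_k,
$$
where $b_k=\delta_{\alpha|j}$ at priority $2j+1$, and $b_k=0$ at even priorities.

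By the Robbins–Siegmund theorem, almost surely either priority $0$ occurs infinitely often or $\sum b_k<\infty$. Suppose the least priority occurring infinitely often were $2j+1$. Then priority $0$ would occur finitely often, and $\alpha|j$ would eventually be constant, giving $\sum b_k=\infty$. The run is therefore accepting almost surely. ∎

### 4.3 From a Controller to Certificates

*Proof of necessity in Theorem 10.* Fix a policy that realizes the specification. Let $K$ consist of the points $z\in Z$ such that every neighborhood of $z$ is visited with positive probability against some environment.

The set $K$ is closed. Its complement is a countable union of open sets, each visited with probability zero against every environment. Thus all $z_k$ lie in $K$ almost surely, against every environment. In particular, (Initial) holds.

Suppose $\Phi_K0$ were positive at some point of $K$. By continuity, $(x_{k+1},q_k)\notin D(K)$ would have positive probability for some time and some environment. Either the state then leaves $X$, or the environment can choose a context with $\Gamma\cap K=\emptyset$. Both are impossible. This proves (Invariance).

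For $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{2r+2})\in(0,1)^{2r+3}$, let $V_\varepsilon\in\mathcal V$ solve
$$
V=\varepsilon_i\mathbf 1[i\text{ odd}]+(1-\varepsilon_i)\Phi_KV\qquad\text{at points of priority }i.
$$
The right-hand side is a contraction of $\mathcal V$, so the solution exists and is unique. It satisfies
$$
\Phi_KV_\varepsilon-V_\varepsilon=\varepsilon_i\big(\Phi_KV_\varepsilon-\mathbf 1[i\text{ odd}]\big). \tag{10}
$$
We claim that
$$
\forall\varepsilon_0\,\exists\varepsilon_1\,\forall\varepsilon_2\cdots\exists\varepsilon_{2r+1}\,\forall\varepsilon_{2r+2}:\quad\max_KV_\varepsilon\le1/2. \tag{11}
$$

Suppose not. Apply Lemma 11 to the negation of (11), with $m=r+1$, $\delta_j=\varepsilon_{2j}$, $\eta_j=\varepsilon_{2j-1}$ and $3m\gamma<1/2$. Here $S=\{V_\varepsilon\}$ if $\max_KV_\varepsilon>1/2$, and $S=\emptyset$ otherwise. We obtain functions $V_\alpha$. By the definition of $K$, for some environment and some time $k_0$, the event $V_{(1,\dots,1)}(z_{k_0})>1/2$ has positive probability.

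Modify this environment after time $k_0$. It keeps an index $\alpha(k)$, starting with $\alpha(k_0)=(1,\dots,1)$. At time $k+1$, it chooses a context attaining the maximum in (7) for $V_{\alpha(k)}$. It sets $\alpha(k+1)=\alpha(k)^{+j}$ if $z_k$ has priority $2j-1$, and otherwise keeps the index.

The policy still stays in $K$. For $Y_k=V_{\alpha(k)}(z_k)$, equation (10) therefore gives
$$
\mathbb E[Y_{k+1}\mid\mathcal F_k]\ge Y_k-a_k+b_k.
$$
Here $a_k$ is the cost of the increment, so $\sum a_k\le3m\gamma$. Also, $b_k=\delta_{\alpha(k)|j}Y_k$ at priority $2j$, and $b_k=0$ at odd priorities.

Applying the Robbins–Siegmund theorem to $1-Y_k$ shows that $Y_k\to Y_\infty$ and $\sum b_k<\infty$ almost surely. Moreover,
$$
\mathbb E[Y_\infty\mid\mathcal F_{k_0}]\ge Y_{k_0}-3m\gamma,
$$
so $Y_\infty>0$ with positive probability. On this event, the least recurring priority cannot be an even number $2j$: the prefix $\alpha(k)|j$ would eventually be constant, and $\sum b_k$ would diverge. The policy thus fails with positive probability. This contradiction proves (11).

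We now derive (8). Fix $\varepsilon_0=1/2$ in (11). For each universally quantified $\lambda_{2j}$, take $\varepsilon_{2j}=\lambda_{2j}$. For each witness $\varepsilon_{2j+1}$, take $\lambda_{2j+1}=\varepsilon_{2j+1}/2$.

At points of $K$ with odd priority $i$, we have $\Phi_KV_\varepsilon\le V_\varepsilon\le1/2$, so (10) is at most $-\lambda_i$. At even priorities, it is at most $\varepsilon_i$. Finally, let $\varepsilon_{2r+2}\to0$ along a sequence on which $V_\varepsilon$ converges uniformly to some $v\in\mathcal V$. Then $(K,v)$ is a $\lambda$-certificate. ∎

## 5. Arithmetical Reformulation via Value Iteration

Condition (8) still quantifies over sets and functions. For polyhedral instances, that quantifier can be replaced by one universal quantifier over the integers.

**Lemma 12.** *There is an algorithm that, given a polyhedral instance, a parity automaton and rational $\lambda$, halts exactly when no $\lambda$-certificate exists.*

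*Proof.* Starting from $K_0=Z$ and $v_0=0$, put
$$
\begin{aligned}
h_i&=\Phi_{K_i}v_i-d_\lambda,\\
K_{i+1}&=\{z\in K_i:\ \Phi_{K_i}0(z)=0,\ h_i(z)\le1\},\\
v_{i+1}&=\min\{1,\max\{0,h_i\}\}.
\end{aligned}
$$
The function $\Phi_Kv$ increases when $v$ increases or $K$ shrinks. Hence the closed sets $K_i$ decrease to a set $K_\infty$, and the functions $v_i\in\mathcal V$ increase to some $v_\infty\in\mathcal V$.

Let $(K,v)$ be a $\lambda$-certificate. If $K\subseteq K_i$ and $v_i\le v$ on $K$, then $\Phi_{K_i}0=0$ and $h_i\le\Phi_Kv-d_\lambda\le v$ on $K$. By induction, $K\subseteq K_i$ for all $i$. In particular, $(x_0,q_{-1})\in D(K_i)$ for all $i$.

For the converse, note that $\Phi_Kv=\Phi_Z(\max\{v,\mathbf 1_{Z\setminus K}\})$, where (7) is extended to lower semicontinuous functions. Minimization over a compact set commutes with increasing limits of such functions. Together with monotone convergence, this gives
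$$
\Phi_{K_i}v_i\uparrow\Phi_{K_\infty}v_\infty,\qquad\Phi_{K_i}0\uparrow\Phi_{K_\infty}0,\qquad D(K_\infty)=\bigcap_iD(K_i).
$$
Since $h_i\le v_{i+1}$ on $K_\infty$, the pair $(K_\infty,v_\infty)$ satisfies (Invariance) and (Drift). Thus no certificate exists if and only if
$$
(x_0,q_{-1})\notin D(K_i)\quad\text{for some }i. \tag{12}
$$

It remains to detect (12). Call a function *lower computable* if it is the supremum of a computable increasing sequence of continuous rational piecewise-affine functions. If $g:Z\to[0,1]$ is rational piecewise affine and continuous, linear quantifier elimination computes the piecewise-affine function $\hat g_Z$. Its box average $\Phi_Zg$ can be evaluated at rational points and has a known Lipschitz constant. It can therefore be effectively approximated uniformly.

By the limit argument above, $\Phi_Z$ effectively preserves lower computability. So do maxima, clipping, subtraction of $d_\lambda$, and taking the indicator of a strict rational superlevel set. It follows that $v_i$ and $\mathbf 1_{Z\setminus K_i}$ are lower computable, uniformly in $i$.

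Condition (12) holds exactly when some approximant $g$ of some $\mathbf 1_{Z\setminus K_i}$ has $\hat g_Z(x_0,q_{-1})>0$. The algorithm searches for such an approximant. ∎

**Theorem 13 (Complexity of Realizability).** *For polyhedral instances of Problem 1, the following hold.*

1. *Realizability is many-one equivalent to true arithmetic. This remains true for the fixed system (2) with its fixed labelling and one context bit.*
2. *For specifications given by deterministic parity automata with priorities in $\{0,\dots,2r+2\}$, realizability is in $\Sigma^0_{2r+2}$. For $r\ge1$, it is $\Pi^0_{2r}$-hard.*
3. *If $\mathtt{AP}_O=\emptyset$, realizability of arbitrary LTL formulas is in $\Sigma^0_4$.*

*Proof.* The existence of a $\lambda$-certificate is monotone in each weight, so the $2r+1$ quantifiers in (8) may be restricted to rationals. By Lemma 12, the remaining predicate is $\Pi^0_1$. Theorem 10 thus effectively converts an instance and an automaton into an equivalent $\Sigma^0_{2r+2}$ sentence. Together with Theorem 3, this proves the second statement.

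Every LTL formula effectively yields a deterministic parity automaton, and every arithmetic sentence effectively yields an equivalent $\Pi^0_{2r}$ sentence for some $r$. Both reductions are uniform in $r$, which proves the first statement.

For the third, we let the policy announce the recurring priority, in the spirit of limit-deterministic automata [24]. Extend a deterministic automaton for $\phi$ by an even priority $e_k$, chosen by the policy at each step. Assign the new priority

- $1$ if the announcement changes or $\Omega(q_k)<e_k$;
- otherwise $2$ if $\Omega(q_k)=e_k$;
- and $3$ in all remaining cases.

An accepting run of the new automaton implies $\phi$.

Conversely, suppose a policy realizes $\phi$. Without contexts, it induces a single law on trajectories. Let $J$ be the least original priority occurring infinitely often, which is almost surely even. Announce an even $e_k$ maximizing $\mathbb P(J=e_k\mid\mathcal F_k)$. By Lévy's zero–one law [16], $e_k=J$ for all sufficiently large $k$, almost surely. The new run is then accepting.

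The two problems are therefore equivalent. Theorem 10 and Lemma 12 apply to the new automaton with $r=1$, giving a $\Sigma^0_4$ condition. ∎

**Corollary 14.** *Consider any proof rule whose certificates are finite strings and whose checking relation is arithmetical. For system (2), such a rule cannot be sound and complete for realizability, or for unrealizability. Moreover, no algorithm with a fixed arithmetical oracle approximates the optimal guaranteed success probability of every LTL formula within error $1/3$.*

*Proof.* The formulas accepted by such a rule form an arithmetical set. By Theorem 13, neither the realizable formulas nor their complement is arithmetical. An approximation algorithm would distinguish the two cases of Theorem 3 and would thus make true arithmetic arithmetical. ∎

The corollary applies to any algorithmically checked combination of finite abstractions, polynomial or neural certificates with rational coefficients, and finite libraries of reach-avoid-stay controllers.

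## 6. Conclusions

For polyhedral linear systems with uniform box noise and a reactive environment, almost-sure LTL realizability has exactly the complexity of first-order arithmetic. Contexts are responsible for this: without them the problem stays within a fixed level of the hierarchy, while one context bit reaches every level on a fixed system. Under Assumption 2, realizability is characterized by drift certificates and achieved by one-step predictive controllers scheduled by counters. The lower bound shows that the number of quantifier alternations in this characterization is optimal up to an additive constant.

The lower bound uses predicates aligned exactly with the maximal displacement, and makes no claim about specifications with a robustness margin. The exact level for each parity index, the case of a single planar robot, and the case of context sequences fixed in advance remain open.

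## References

[1] A. Bahari Kordabad, S. P. Nayak, S. Soudjani, A.-K. Schmuck. Context-triggered robust MPC for temporal logic specifications. arXiv:2607.01515, 2026.

[2] S. P. Nayak, L. N. Egidio, M. Della Rossa, A.-K. Schmuck, R. M. Jungers. Context-triggered abstraction-based control design. *IEEE Open Journal of Control Systems*, 2023.

[3] M. Svoreňová, J. Křetínský, M. Chmelík, K. Chatterjee, I. Černá, C. Belta. Temporal logic control for stochastic linear systems using abstraction refinement of probabilistic games. arXiv:1410.5387, 2014.

[4] R. Majumdar, K. Mallik, A.-K. Schmuck, S. Soudjani. Symbolic control for stochastic systems via finite parity games. arXiv:2101.00834, 2021.

[5] M. Nazeri, A. Abate, A.-K. Schmuck, S. Soudjani. Topological fairness in continuous-state systems. arXiv:2611.31150, 2026.

[6] A. Abate, M. Giacobbe, D. Roy. Stochastic omega-regular verification and control with supermartingales. *CAV*, 2024.

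[7] A. Abate, M. Giacobbe, S. Ichtchenko, D. Roy. Complete ω-regular supermartingale certificates. arXiv:2605.21134, 2026.

[8] P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132, 1994.

[9] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell. On the decidability of reachability in linear time-invariant systems. *HSCC*, 2019.

[10] E. Asarin, O. Maler. Achilles and the tortoise climbing up the arithmetical hierarchy. *Journal of Computer and System Sciences* 57, 1998.

[11] M. Braverman, A. Grigo, C. Rojas. Noise vs computational intractability in dynamics. *ITCS*, 2012.

[12] L. de Alfaro, T. A. Henzinger. Concurrent omega-regular games. *LICS*, 2000.

[13] S. Kiefer, R. Mayr, M. Shirmohammadi, D. Wojtczak. Parity objectives in countable MDPs. *LICS*, 2017.

[14] L. de Alfaro, T. A. Henzinger, R. Majumdar. Discounting the future in systems theory. *ICALP*, 2003.

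[15] R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.

[16] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[17] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[18] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[19] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3, 2007.

[20] G. Kreisel, J. Shoenfield, H. Wang. Number theoretic concepts and recursive well-orderings. *Archiv für mathematische Logik und Grundlagenforschung* 5, 1960.

[21] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[22] A. Rabinovich. A proof of Kamp's theorem. *Logical Methods in Computer Science* 10, 2014.

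[23] D. P. Bertsekas, S. E. Shreve. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, 1978.

[24] C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *Journal of the ACM* 42, 1995.
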